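# The Price of Nested Differentiated Service in Peer-to-Peer File Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an upload-constrained Peer-to-Peer (P2P) system, let $T_L$ be the minimum time needed to deliver a file to the first $L$ peers. Each $L$ has its own optimal schedule, but a system with several priority levels must run a single schedule. We ask for the smallest factor $\rho$ such that one schedule can always finish the first $L$ peers by time $\rho T_L$, for all $L$ at once. We determine this factor in the fully connected fluid model, without coding or peer departures. It is $(2+4\sqrt2)/7\approx1.094$ when peers have no initial data. It is $(1+\sqrt2)/2\approx1.207$ under the Unique-Common and Proportional condition of Zhang, Wang, Xing and Lu. It is $e\approx2.718$ when the initial data are arbitrary. The upper bounds are constructive and hold for any number of peers, any bandwidths and any priority order.

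## 1 Introduction

A P2P file sharing system can favor some of its peers by directing the upload bandwidth of the whole swarm to them. With two priority levels, the shortest time in which the favored peers can finish is well understood. With more levels, the peers that help one level must be served at the next, and the objectives of the levels conflict.

Mundinger et al. [2] find the minimum last finish time when all peers receive equal service. Kumar and Ross [3] solve the two-set problem, and Mehyar et al. [4] determine how many peers can finish in the bottleneck time. Ezovski et al. [5] minimize the finish times one after another, and Chang et al. [6] show that this need not minimize their average. Wu et al. [7] describe the achievable finish times by linear inequalities, for a single server, a given finishing order and linear network coding. Xie et al. [8] study weighted sums of download times. Zhang et al. [1] allow initial data that satisfy a Unique-Common and Proportional (UCP) condition, and compute $T_L$ for every $L$. They observe that the condition survives the service of the first set, and propose to serve $k$ sets by nesting the two-set strategy.

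This paper starts from that proposal. Nesting is optimal for the first set, but it gives no guarantee for the later sets relative to their own values $T_L$. We show that it can lose a factor arbitrarily close to 2 with only two peers. We therefore ask how closely *one* schedule can follow the whole curve $L\mapsto T_L$, and call the best worst-case factor the *price of nesting*. To the best of our knowledge, this quantity has not been studied. Our results are as follows.

| Initial data | Price of nesting | Result |
|---|---|---|
| UCP condition | $(1+\sqrt2)/2$ | Theorem 1 |
| None | $(2+4\sqrt2)/7$ | Theorem 2 |
| Arbitrary | $e$ | Theorem 3 |

Approximating a whole vector of objectives is a familiar goal in resource allocation [9]. Our proof of Theorem 3 adapts two known ideas. Its schedule is a fluid version of the randomized strategy for online bidding (see Chrobak et al. [10]). Its hard instances use nested sets of servers, as in the lower bound $e$ of Bar-Noy et al. [11] for hierarchical load balancing. Theorems 1 and 2 need a different construction, which is the main contribution of this paper.

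Section 2 fixes the model and gives two basic lemmas. Section 3 constructs the schedules and proves the theorems. Section 4 gives numerical results and Section 5 concludes. The inequalities needed for Theorems 1 and 2 are verified in the appendix.

## 2 Preliminary

### 2.1 Assumptions and Metrics

The source, node 0, holds the whole file and has upload bandwidth $C_0>0$. Peers $1,\dots,N$ are listed in priority order and have upload bandwidths $c_i\ge0$, with sum $U$. We adopt the assumptions of [1–4].

- The network is fully connected, upload bandwidth is the only constraint, and no peer leaves.
- The file is infinitely divisible. Data are not coded and can be forwarded as they arrive.

A *schedule* is a finite sequence of stages. In a stage the file is cut into finitely many pieces, and each piece is streamed along a forest whose roots already hold it. In a stage of length $d$, each node uploads at most $d$ times its bandwidth. Transmissions to a node that already holds the data are skipped. Our lower bounds only count transmitted data, so they do not depend on the division into stages.

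A *slice* of fraction $x$ takes that fraction of every part of the file under consideration. Any schedule can be run on such a slice in $x$ times its original time.

We use the following metrics.

- *Last finish time* $f_L$: the time at which peers $1,\dots,L$ all hold the file in a given schedule.
- *Minimum last finish time* $T_L$: the minimum of $f_L$ over all schedules, with the other peers acting as helpers. It is attained, since stages can be merged into one and the problem is then a finite linear program. Clearly $T_1\le\dots\le T_N$.

A *$\rho$-schedule* is a schedule with $f_L\le\rho T_L$ for every $L$. It gives this guarantee for every division of the list into priority sets. The *price of nesting* of a family of systems is the infimum of the $\rho$ for which every system in the family has a $\rho$-schedule.

### 2.2 Fundamental Results in Previous Work

The *UCP condition* [1] requires that each part of the file be held initially by no peer, by one peer or by all peers. It also requires that the unique data $A_i$ of peer $i$ have size $a_i=\tau c_i$ for a common $\tau\ge0$ (called $t_a$ in [1]). The case of no initial data is $\tau=0$.

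We discard the common data and choose units so that the file has size 1 and $C_0+U=1$. If $U=0$, serving the peers in order is a 1-schedule, so we assume $U>0$. Put
$$\varphi=\tau U\le1,\qquad t_0=\frac{1-\varphi}{C_0},\qquad D_L=\sum_{i>L}c_i .$$
Here $t_0$ is the bottleneck time. If $\tau\le1$, then $t_0\ge1$.

Zhang et al. express $T_L$ through the four quantities below. We only need that they are lower bounds, and we include the proof.

**Lemma 1.** *Under the UCP condition,*
$$T_L\ge t_0,\qquad T_1\ge\frac{1-a_1}{1-c_1},\qquad T_L\ge L-\varphi+\tau D_L,\qquad T_L\ge\frac{L(L-\varphi)}{L-D_L}.$$

*Proof.* The data held only by the source must leave it, and peer 1 must receive $1-a_1$ from the other nodes. This gives the first two bounds. The first $L$ peers lack $L-\varphi+\tau D_L$ in total, which gives the third.

Suppose they finish at time $T$ and receive a total of $x\le D_LT$ from the later peers. The union of the later peers' data then has size at least $x/L$. Hence the source and the first $L$ peers have uploaded at least $x/L-\tau D_L$ to the later peers. Therefore
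$$L-\varphi+\tau D_L\le(1-D_L)T-(x/L-\tau D_L)+x\le(1-D_L/L)T+\tau D_L .\qquad\blacksquare$$

### 2.3 Feasibility of a Stage

We use the two-hop relaying of [2, 12] in the following form. Suppose that each piece $P$ is held by a set $R_P\ni0$ of nodes and is to be held by exactly the set $S_P\supseteq R_P$. For a set $Y$ of peers, let
$$n_P(Y)=\begin{cases}0&\text{if }Y\text{ meets }R_P,\\ 1&\text{if }Y\text{ meets }S_P\text{ but not }R_P,\\ |S_P\setminus R_P|&\text{otherwise.}\end{cases}$$
Write $\Lambda(Y)=\sum_P|P|\,n_P(Y)$ and $c(Y)=\sum_{i\in Y}c_i$.

**Lemma 2.** *If $\Lambda(Y)\le(1-c(Y))\,d$ for every set $Y$ of peers, including the empty set, then the change can be made in one stage of length $d$.*

*Proof.* For each piece with $S_P\ne R_P$, create two divisible jobs. The first has size $|P|$ and may be done by nodes of $R_P$. The second has size $(|S_P\setminus R_P|-1)|P|$ and may be done by nodes of $S_P$.

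The jobs that no node of $Y$ may do have total size $\Lambda(Y)$, and the source may do every job. By the max-flow min-cut theorem, the jobs can be assigned so that each node's load is at most $d$ times its bandwidth.

Subdivide the pieces so that each has one node $u$ for its first job and one node $v$ for its second. If $v\notin R_P$, then $u$ sends the piece to $v$. Otherwise $u$ sends it to any new holder. In both cases $v$ sends it to the remaining new holders. $\blacksquare$

## 3 Nested differentiated service models

### 3.1 Data Distribution

Sections 3.1–3.4 assume the UCP condition. It is convenient to append a peer $N+1$ with no bandwidth and no data.

Fix a *level* $\eta$ with $\max\{1,\tau\}\le\eta\le1/U$, and choose disjoint blocks $B_i\supseteq A_i$ of size $\eta c_i$. In *state* $\Sigma_k$, peers $1,\dots,k$ hold the file and each later peer $i$ holds exactly $B_i$. The amount of data that must be uploaded to reach $\Sigma_k$ from the initial distribution is
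$$W_k=k-\varphi+\eta D_k .$$
Define
$$w_k=W_k-W_{k-1}=1-\eta c_k,\qquad \delta_k=\frac{c_kw_k}{1-c_k}.$$
Peer $k$ cannot upload to itself, so serving it alone takes at least $w_k+\delta_k$. Since $\eta\ge1$ and $\eta U\le1$,
$$\delta_k\le c_k\le w_{k+1},\qquad w_k+w_{k+1}\ge1. \tag{1}$$

In a *mixture*, the file is cut into slices, each in one of the states $\Sigma_k$. We write $K$ for the index of the state of a uniformly random point of the file.

### 3.2 Serving the Peers in Order

We first work from $\Sigma_0$ and keep all bandwidth in use.

**Lemma 3.** *Let $0\le x\le1$ and $xw_{j+1}\ge\delta_j$. Then $\Sigma_{j-1}$ can be changed into the mixture $(1-x)\Sigma_j+x\Sigma_{j+1}$ in time $d=w_j+xw_{j+1}$.*

*Proof.* We apply Lemma 2 with $y=c(Y)$. If $Y$ contains a peer before $j$, then $\Lambda(Y)=0$. Otherwise there are three cases.

a) $j\in Y$. Here $\Lambda(Y)\le1-\eta y$. The ratio $(1-\eta y)/(1-y)$ is nonincreasing in $y$, and $y\ge c_j$. The ratio is therefore at most $w_j+\delta_j\le d$.

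b) $j\notin Y$ and $j+1\in Y$. Here $\Lambda(Y)\le(1-x)(w_j-\eta y)+x(1-\eta y)$. We have $w_j-\eta y\le(1-y)w_j$, and (1) gives $1-\eta y\le(1-y)(w_j+w_{j+1})$. Hence $\Lambda(Y)\le(1-y)d$.

c) $j,j+1\notin Y$. Here $\Lambda(Y)=d-(1+x)\eta y\le(1-y)d$, because $d\le1+x$. $\blacksquare$

The next lemma chooses how much to give peer $j+1$ in advance. Giving it more delays peer $j$, but leaves less to do while the bandwidth of peer $j+1$ is of no use to itself.

**Lemma 4.** *Let $G_0=0$ and $G_1,\dots,G_N\ge0$ satisfy*
$$(1-c_j)G_j+c_jG_{j-1}\ge c_jw_j\quad(1\le j\le N),\qquad G_j\ge U^2/4\quad(3\le j\le N). \tag{2}$$
*Starting from $\Sigma_0$ at time $W_0$, a sequence of the steps of Lemma 3, applied to slices, finishes every peer $j$ by time $W_j+G_j$.*

*Proof.* Set $G_{N+1}=0$ and $p_1=1$. Before step $j$, a slice of fraction $p_j$ is in state $\Sigma_{j-1}$ and the rest is in $\Sigma_j$. By Lemma 3, we may move a fraction $q_j$ of the file to $\Sigma_{j+1}$ and leave all the rest in $\Sigma_j$, for any $q_j$ in
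$$I_j=\{q\in[0,p_j]:\ qw_{j+1}\ge p_j\delta_j\}.$$
By (1), this interval contains $p_j$. After the step, $p_{j+1}=1-q_j$, peer $j$ is finished, and the time is $W_j+q_jw_{j+1}$.

Call $q$ *good* at step $j$ if $(1-q)\delta_{j+1}\le G_{j+1}$. By (2) at $j+1$, every $q$ with $qw_{j+1}\ge G_j$ is good. Choose $q_j$ to be the smallest good point of $I_j$, or $q_j=p_j$ if there is none.

We prove by induction that $p_j\delta_j\le G_j$. For $j=1$ this is (2). Suppose it holds for $j$. If $G_j<p_jw_{j+1}$, then $G_j/w_{j+1}$ is a good point of $I_j$. So in all cases $q_jw_{j+1}\le G_j$, and peer $j$ meets its deadline. If $q_j$ is good, the induction step is complete.

Suppose $I_j$ has no good point. Then $2\le j<N$, since $q=1$ is good at step 1 and every $q$ is good at step $N$. As $p_j$ is not good,
$$(1-q_{j-1})\delta_j=p_j\delta_j\le p_jw_{j+1}<G_j .$$
Thus $q_{j-1}$ was good with strict inequality. By minimality it is the left endpoint of $I_{j-1}$. Also $p_{j+1}=1-p_j=q_{j-1}$.

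If $w_j=0$, this endpoint is 0 and we are done. Otherwise $q_{j-1}\le\delta_{j-1}/w_j$. Since $w_j\ge(U-c_j)/U$,
$$p_{j+1}\delta_{j+1}\le\frac{c_{j-1}c_{j+1}}{w_j}\le\frac{(U-c_j)^2}{4w_j}\le\frac{U^2}4\le G_{j+1}.\qquad\blacksquare$$

Any step may be applied to one slice first and to the remainder afterwards. So, for any prescribed time $d\ge W_0$, we may assume that this schedule is at time $d$ in a mixture with $\mathbb E W_K\le d$.

### 3.3 The Bottleneck Stage

If $\tau<1$, the peers do not initially hold their blocks. Filling the blocks first would leave the peers' bandwidth idle. Instead we go directly to a later point of the schedule of Lemma 4.

**Lemma 5.** *Let $\tau<1$, $d\ge t_0$ and $W_0\le d(1-1/\eta)$. Then every mixture with $\mathbb E W_K\le d$ can be reached from the initial distribution in time $d$.*

*Proof.* We apply Lemma 2. For $Y=\varnothing$, the condition is $\mathbb EW_K\le d$. Otherwise let $m=\min Y$ and $y=c(Y)$. We bound the contribution to $\Lambda(Y)$ per unit of file in two cases.

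a) Slices with $K\ge m$. Every piece ends at peer $m$, so the contribution is at most
$$1-\tau y=C_0t_0+\tau(U-y)\le(1-y)d .$$

b) Slices with $K=k<m$. Of the total work $W_k$, exactly $k$ copies of each block $B_i$ with $i\in Y$ are not counted. The contribution is therefore $W_k-k\eta y$.

Let $\bar k$ and $\bar W$ be the means of $K$ and $W_K$ given $K<m$. Since $W_k$ is nondecreasing, $\bar W\le d$. Since $D_k\le U$, also $\bar W\le W_0+\bar k$. If $\bar k\eta\ge d$, then $\bar W-\bar k\eta y\le(1-y)d$. Otherwise, as $\eta y\le1$,
$$\bar W-\bar k\eta y\le W_0+\bar k(1-\eta y)\le W_0+d(1/\eta-y)\le(1-y)d.\qquad\blacksquare$$

**Proposition 1.** *Let $\rho\ge1$, and suppose that either*

1. *$\tau\ge1$ and $\eta=\tau$, or*
2. *$\tau<1$, $\ 1\le\eta\le\min\{t_0,1/U\}$ and*
$$\eta U-\varphi\le\rho t_0(1-1/\eta). \tag{3}$$

*Put $G_j=\rho T_j-W_j$. A $\rho$-schedule exists if*
$$(1-c_j)T_j+c_jT_{j-1}\ge W_j/\rho\qquad(2\le j\le N), \tag{4}$$
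$$G_j\ge U^2/4\qquad(3\le j\le N). \tag{5}$$

*Proof.* For $j\ge2$, (4) is a rearrangement of the first condition in (2). Since $T_{j-1}\le T_j$, it also gives $G_j\ge0$. For $j=1$, the condition in (2) reads $\rho T_1\ge W_0+w_1/(1-c_1)$, and it implies $G_1\ge0$.

In case 1, $W_0=0$ and this condition follows from Lemma 1. The initial distribution is $\Sigma_0$, so Lemma 4 gives the schedule.

In case 2, the condition follows from $w_1\le1-c_1$ and
$$W_0+1=\eta U+C_0t_0\le t_0\le T_1 .$$
Take the schedule of Lemma 4 and put $d=\rho t_0$. By (3) and Lemma 5, its state at time $d$ can be reached from the initial distribution by time $d$. Follow it from then on. Peer $j$ finishes by $\max\{\rho t_0,\rho T_j\}=\rho T_j$. $\blacksquare$

### 3.4 Proportional Initial Data and No Initial Data

The worst cases have two peers, with $C_0=s$, $c_1=0$ and $c_2=1-s$. The source can upload usefully until $f_2$, but peer 2 only until $f_1$. Hence every schedule satisfies
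$$sf_2+(1-s)f_1\ge2-\varphi. \tag{6}$$

**Theorem 1.** *The price of nesting under the UCP condition is $(1+\sqrt2)/2$. Every such system has a $\rho$-schedule with $\rho=(1+\sqrt2)/2$, and some two-peer system has none with a smaller $\rho$.*

*Proof.* Apply Proposition 1 with $\eta=\tau$ if $\tau\ge1$, and otherwise with
$$\eta=\min\{t_0,\ 1/U,\ 1+(\sqrt2-1)(1-\varphi)\}. \tag{7}$$
Conditions (3)–(5) are verified in Appendix A.

For the lower bound, take the two-peer system with $\tau=1$, so that $\varphi=1-s$. Direct uploading gives $T_1\le1$, and Lemma 3 with $x=1$ gives $T_2\le1+s$. Both are equalities by Lemma 1. By (6), a $\rho$-schedule has $\rho\ge(1+s)/(1+s^2)$. At $s=\sqrt2-1$ this equals $(1+\sqrt2)/2$. $\blacksquare$

In the same system, $f_1=T_1$ forces $f_2\ge2$ by (6). Strict priority, and in particular the nested strategy of [1], therefore loses a factor of at least $2/(1+s)$. This tends to 2 as $s\to0$.

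**Theorem 2.** *The price of nesting without initial data is $(2+4\sqrt2)/7$. Every such system has a $\rho$-schedule with this $\rho$, and some two-peer system has none with a smaller $\rho$.*

*Proof.* Put $\mu=\sqrt2-\frac12$, so that $1/\mu=(2+4\sqrt2)/7$. Apply Proposition 1 with $\rho=1/\mu$, taking $\eta$ to be the smaller root of
$$\mu C_0U\eta^2=\eta-1. \tag{8}$$
Its hypotheses are verified in Appendix B.

For the lower bound, take the two-peer system with $\tau=0$ and $s=1/\sqrt2$. Then $T_1=\sqrt2$. The equal service time [2] is $T_2=\max\{1/s,2\}=2$. By (6), $\rho(2\sqrt2-1)\ge2$, that is, $\rho\ge1/\mu$. $\blacksquare$

### 3.5 Arbitrary Initial Data

We now drop the UCP condition and the normalization.

**Theorem 3.** *Every system, with any initial data, has an $e$-schedule. No smaller constant is valid for all systems, even if all nodes have the same bandwidth.*

*Proof.* 1) *Upper bound.* Divide the file into finitely many parts according to their sets of initial holders. Identify each part uniformly with the circle $\mathbb R/\mathbb Z$. Sort all positive numbers of the form $T_L$ or $eT_L$.

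For two consecutive numbers $u<u'$, let $L(u)$ be the largest $L$ with $T_L\le u$. During $[u,u']$, run an optimal schedule for the first $L(u)$ peers on the slice $[\ln u,\ln u']$ modulo 1. This takes time at most $u\ln(u'/u)\le u'-u$.

If $T_L=0$, the first $L$ peers are already finished. Otherwise every interval within $[T_L,eT_L]$ has $L(u)\ge L$, and the corresponding slices cover the circle. Thus $f_L\le eT_L$.

2) *Lower bound.* Fix $n$ and a rational $g>1$. The file consists of unit pieces $P_1,\dots,P_n$. For $j\le n$, peer $j$ has no bandwidth and lacks only $P_j$.

There are further nodes $h_1,\dots,h_n$, where $h_i$ holds $P_1,\dots,P_i$. Node $h_n$ is the source, and the others come last in the priority order. The bandwidth of $h_i$ is $b_i=g^{-i}-g^{-i-1}$ for $i<n$, and $b_n=g^{-n}$. Thus the initial holders of $P_j$ have total bandwidth $g^{-j}$.

For $L\le n$, Hall's condition for direct uploading gives
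$$T_L\le\max_{i\le L}(L-i+1)g^i\le\frac{g^{L+1}}{e\ln g},$$
because $mg^{-m}\le1/(e\ln g)$ for all $m$.

In a $\rho$-schedule, every bit of $P_j$ must be uploaded by an initial holder by time $\rho T_j$. If $h_i$ does this, then $i\ge j$, so it does so by time $\rho T_i$. Hence
$$n\le\rho\sum_{i=1}^n b_iT_i\le\rho\,\frac{n(g-1)+1}{e\ln g}. \tag{9}$$
Letting $n\to\infty$ and then $g\to1$ shows that no constant below $e$ is valid.

To make the bandwidths equal, choose a small $\zeta>0$ that divides all the $b_i$. Replace $h_i$ by $b_i/\zeta$ copies of bandwidth $\zeta$, one copy of $h_n$ being the source. Give the first $n$ peers bandwidth $\zeta$ as well. The bounds on $T_L$ still hold. The right side of (9) increases by at most $n\zeta\rho g^{n+1}/(e\ln g)$, which tends to 0 with $\zeta$. $\blacksquare$

## 4 Numerical results

The table compares three strategies on the two extremal systems of Section 3.4. Each entry is $(f_1,f_2)$, followed by $\max_L f_L/T_L$. Strict priority finishes peer 1 at $T_1$, and then peer 2 as early as possible.

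| | $\tau=0,\ s=1/\sqrt2$ | $\tau=1,\ s=\sqrt2-1$ |
|---|---|---|
| $(T_1,T_2)$ | $(1.414,\ 2)$ | $(1,\ 1.414)$ |
| Strict priority | $(1.414,\ 2.243)$; 1.121 | $(1,\ 2)$; 1.414 |
| Equal service | $(2,\ 2)$; 1.414 | $(1.414,\ 1.414)$; 1.414 |
| Proposition 1 | $(1.547,\ 2.188)$; 1.094 | $(1.207,\ 1.707)$; 1.207 |

In the second system, Lemma 4 chooses $q_1=1/2$. Half of the file is thus distributed by strict priority and half by equal service.

## 5 Conclusions

We determined how closely one schedule can approach the minimum last finish times of all priority levels.

- Without initial data, every level can be served within 9.4% of its own optimum. Under the UCP condition the figure is 20.8%. Neither bound grows with the number of levels, and two peers already give the worst case.
- With arbitrary initial data the price rises to $e$, even when all bandwidths are equal.

Proportionality cannot be dropped from Theorem 1. Take a source of bandwidth 1, peers of bandwidths $0,1,1$, and a file with two parts $P,Q$ of size 2. Let peer 1 hold $Q$, peer 2 nothing and peer 3 hold $P$. Then $T_1\le1$, and relaying $P$ through peer 2 gives $T_2\le2$. The first copies of $P$ come from the source or peer 3 by time $f_1$, and those of $Q$ come from the source by time $f_2$. Hence $f_1+f_2\ge4$ and $\rho\ge4/3$. The price for disjoint initial data of arbitrary sizes therefore lies in $[4/3,e]$, and we leave its exact value open.

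## Appendix

Both parts use the tangent bound
$$\frac{j^2}{j-D}\ge(2\lambda-\lambda^2)j+\lambda^2D\qquad(D<j), \tag{10}$$
which holds for every $\lambda$. We write $r=\sqrt2-1$ and $\kappa=r^2=1-2r\approx0.1716$.

### A. Verification for Theorem 1

Here $\rho=1+r/2=1/(2r)=1/(1-\kappa)$. The identities
$$\rho(1+s^2)-(1+s)=\rho(s-r)^2,\qquad \kappa(2-z)-z(1-z)=(1-z-r)^2 \tag{11}$$
follow by expansion.

It suffices to prove (4) for $j=2$, condition (3) when $\tau<1$, and
$$G_2\ge\tfrac16,\qquad G_j\ge\tfrac38\quad(j\ge3). \tag{12}$$
Indeed, (12) gives (5). It also gives (4) for $j\ge3$, in the form (2), because $c_jw_j\le c_j(1-c_j)$ and $\frac38(1-c)+\frac16c\ge c(1-c)$ for all $c$.

**1) $\tau\ge1$.** By Lemma 1, $T_j\ge W_j\ge j-1$. So $G_j\ge(j-1)r/2$, which proves (12).

For (4) at $j=2$, it is enough to show that $c_2(W_2-T_1)\le\kappa W_2$. We may assume $c_2>0$. Put $a=a_1+a_2\le1$, $b=a_1/a$ and $\theta=1/\tau$. Then $W_2=2-a$, and Lemma 1 gives
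$$c_2(W_2-T_1)\le\theta a_2(1-a)+\frac{\theta(1-\theta)a_1a_2}{1-\theta a_1}\le\theta(1-b)\,a(1-a)+\frac{\theta(1-\theta)b(1-b)}{1-\theta b}.$$
By (11), the first term is at most $\theta(1-b)\kappa W_2$. For the second term, put $v=b(1-b)\le1/4$. Then
$$(1-\theta b)(1-\theta(1-b))=1-\theta+\theta^2v\ge v(2-\theta)^2\ge8v\theta(1-\theta).$$
So the second term is at most $(1-\theta(1-b))/8$. Since $1/8\le\kappa W_2$, the two terms sum to at most $\kappa W_2$.

**2) $\tau<1$.** Put $\psi=1-\varphi=C_0t_0$ and $D=D_2$.

a) *Condition (3).* We check each of the three values in (7).

- For $\eta=t_0$, it reads $t_0-1\le\rho(t_0-1)$.
- For $\eta=1/U$, it reads $\psi\le\rho\psi$.
- For $\eta=1+r\psi$, it reads $\sqrt2\psi-\eta C_0\le\psi^2/(2\eta C_0)$, which is the AM–GM inequality.

b) *The bound on $G_j$ for $j\ge3$.* Lemma 1 and (10) with $\lambda=1.12$ give
$$T_j\ge0.9856(j-\varphi)+1.2544(1-\varphi/3)D_j .$$
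Now $1.2544\rho>3/2$ and $\eta\le1+\psi/2=\frac32(1-\varphi/3)$. Hence
$$G_j\ge(0.9856\rho-1)(j-\varphi)\ge0.189\cdot2>\tfrac38 .$$

c) *The bound on $G_2$.* Since $\tau\ge\varphi$, Lemma 1 and (7) give
$$T_2\ge P:=1+D+\psi(1-D),\qquad T_2\ge Q:=\frac{2(1+\psi)}{2-D},\qquad W_2\le V:=1+\psi+(1+r\psi)D .$$
Fix $D$ and regard these as affine functions of $\psi$. At $\psi^*=(1-D)/(3-D)$ we have $P=Q=4/(3-D)$, and
$$\rho P-V=\rho Q-V=\frac{2r-\sqrt2D(1-D)}{3-D}\ge\frac16 .$$
The last inequality holds because $\sqrt2D^2-(\sqrt2-\frac16)D+2r-\frac12$ has negative discriminant.

At $\psi=0$ we have $\rho P-V\ge r/2>1/6$, which settles $\psi\le\psi^*$. The slope of $\rho Q-V$ is $2\rho/(2-D)-1-rD\ge0$, which settles $\psi\ge\psi^*$.

d) *Condition (4) for $j=2$.* Since $2/(2-D)\ge1+D/2\ge1+rD$, the difference $V-Q$ is largest at $\psi=0$. By (11),
$$W_2-T_2\le\frac{D(1-D)}{2-D}\le\kappa .$$
Put $s=C_0+D=1-c_1-c_2$. Lemma 1 and $t_0\ge1$ allow us to write $T_2=1+s+\alpha$ and $t_0=1+\beta/s$, with $\alpha,\beta\ge0$. Since $\eta\le t_0$, we have $W_2\le1+st_0$. Thus
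$$W_2\le1+s+\min\{\beta,\alpha+\kappa\}.$$
Let $\gamma=\rho(1-s)/s$. Using $T_2\ge T_1\ge t_0$, $\ c_2\le1-s$ and (11),
$$\begin{aligned}\rho[(1-c_2)T_2+c_2T_1]-W_2&\ge\rho[sT_2+(1-s)t_0]-W_2\\&\ge\rho(s-r)^2+\rho s\alpha+\gamma\beta-\min\{\beta,\alpha+\kappa\}.\end{aligned}$$
If $\gamma\ge1$, this is nonnegative. Otherwise the minimum is at most $\gamma\beta+(1-\gamma)(\alpha+\kappa)$. From $1/s+2s\ge2\sqrt2$ we get $1-\gamma\le\rho(2s-1)\le\rho s$. The expression is therefore at least
$$\rho[(s-r)^2-\kappa(2s-1)]=\rho(s-r-\kappa)^2\ge0 .\qquad\blacksquare$$

### B. Verification for Theorem 2

Put $s=C_0$, so that $t_0=1/s$, and note that $\mu=1-\kappa/2\approx0.91421$.

The left side of (8) exceeds the right side at $\eta=1$. It is smaller than the right side at $\eta=1/s$ and at $\eta=1/U$. So the smaller root satisfies $1<\eta\le\min\{t_0,1/U\}\le2$, and (3) holds with equality.

Put $\nu=\mu\eta<2$ and $x=s-\frac12$. Then (8) becomes
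$$(1-\nu/2)^2=(1-1/\sqrt2)^2+\nu^2x^2, \tag{13}$$
so $\nu\le\sqrt2$. Also $W_j/\rho=\mu j+\nu D_j$. Lemma 1 gives $T_1\ge1/s$ and $T_j\ge j^2/(j-D_j)$. Taking $\lambda=1.2$ in (10),
$$T_j\ge0.96j+1.44D_j. \tag{14}$$

**1) Condition (5).** By (14), $\mu G_j\ge3(0.96-\mu)>0.137$ for $j\ge3$. This exceeds $\mu U^2/4$ when $U\le3/4$.

If $U>3/4$, then $x^2>1/16$ and (13) forces $\nu<1.18$. Taking $\lambda=1.09$ in (10) then gives $\mu G_j\ge3(0.9919-\mu)>0.233>\mu/4$.

**2) Condition (4).** Write $c=c_j$ and $D=D_j$, so that $D_{j-1}=c+D$.

a) *$j\ge4$.* By (14), the left side of (4) is at least
$$0.96(j-c)+1.44(D+c^2)\ge0.96j-0.16+\nu D .$$
This suffices, since $4(0.96-\mu)>0.18$.

b) *$j=3$.* We use $T_3\ge3+D+D^2/3$ and, from (10) with $\lambda=3/2$, $\ T_2\ge\frac32+\frac94(c+D)$. Put $z=\frac13-c$. Since $3(1-\mu)>\frac14$ and $\nu\le\frac{17}{12}$, the left side of (4) minus the right side is at least
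$$\tfrac94z^2-\tfrac54zD+\tfrac13(1-c)D^2 .$$
If $z\le0$, every term is nonnegative. If $z>0$, then $1-c>\frac23$, and the form is nonnegative because $\frac{25}{16}<4\cdot\frac94\cdot\frac29$.

c) *$j=2$.* We must show that
$$H(c)=\frac{4(1-c)}{2-D}+\frac cs-2\mu-\nu D\ge0\qquad(0\le c\le1-s-D).$$
The function $H$ is affine, and $H(0)\ge0$ by (10) with $\lambda=1.2$. If $s\le1/4$, then $H$ is nondecreasing and we are done. So let $s>1/4$ and consider the other endpoint.

With $p=1-\sqrt2s$, expansion gives
$$H(1-s-D)=\frac{p^2(2-D)}{2s}+\frac{(2+s)D^2}{2-D}+D\Big[\sqrt2\mu-p\Big(\sqrt2+\frac1{2s}\Big)-\nu\Big].$$
By AM–GM, the first two terms sum to at least $D|p|\sqrt{2+4/s}$.

If $p>0$, then $y=1/s$ lies in $(\sqrt2,4)$. The concave function $\sqrt{2+4y}-\sqrt2-y/2$ exceeds $0.64$ at both ends of this interval. For either sign of $p$, it therefore suffices to prove that
$$\nu\le\sqrt2\mu+0.64\max\{p,0\}. \tag{15}$$
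We may assume $\nu>\sqrt2\mu>1.292$. If $x\le0$, the right side of (15) exceeds $1.48$, whereas $\nu\le\sqrt2$. If $x>0$, then (13) and the Cauchy–Schwarz inequality give
$$1-\frac\nu2\ge\frac{12}{13}\Big(1-\frac1{\sqrt2}\Big)+\frac5{13}\nu x .$$
Hence $\nu\le1.46-0.99x$. On the other hand, $\sqrt2\mu+0.64p\ge1.48-0.91x$. This proves (15). $\blacksquare$
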